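# Decentralized Learning with Sparsification and Random Peer Selection: Optimizing Faster than Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for decentralized training usually charge each gradient step the time needed to average over the network. We show that a step can be polynomially cheaper than an average when peers are drawn at random. For every i.i.d. law of the links and every compression ratio, we give an algorithm for smooth non-convex problems whose round complexity is expressed through a finite-dimensional convex program. The result has three consequences. 1) Under the hypotheses of the SAPS-PSGD theorem of Tang, Shi and Chu, the network factor $nc^2/(1-\rho)^2$ drops to $(c+\log)/(1-\rho)$. 2) The spectral gap can be replaced by the average round-trip time of the workers, and sometimes by much less. On a single-peer law where averaging takes $\Omega(n)$ rounds, the optimal cost of a step is $\tilde\Theta(\sqrt n)$. 3) If links carry three models per message and one designated worker may own a private loss term, the bound is optimal for every link law, noise level and heterogeneity level. This holds against all randomized protocols, up to logarithmic factors in time and accuracy.

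## I. Introduction

In decentralized learning, $n$ workers minimize an average $f=\frac1n\sum_i f_i$ of private losses on $\mathbb R^N$ by exchanging messages with peers. Tang, Shi and Chu [1] proposed SAPS-PSGD, in which each worker exchanges a random $1/c$ fraction of its model with one peer per round. A lightweight coordinator announces the gossip matrix $W_t$ and a random seed.

Their main theorem assumes that the $W_t$ are i.i.d. and doubly stochastic, and that $\mathbb E[W_t^\top W_t]$ has second largest eigenvalue $\rho<1$. Let $\sigma^2$ bound the gradient noise and $\zeta^2$ the data heterogeneity. Treating the smoothness $L$ and the initial gap $\Delta$ as constants, the theorem gives $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ after

$$
O\!\left(\frac{\sigma^2}{n\varepsilon^4}+\frac{nc^2(1+\zeta^2/\sigma^2)}{(1-\rho)^2\varepsilon^2}\right)\tag{1}
$$

rounds.

Later work sharpened the network term [2]–[6]. Without compression, the inverse spectral gap is, up to logarithms, the optimal cost of a step on the worst time-varying network [3]. On a static bandwidth-limited network, a minimum cut plays this role [6]. In both cases the cost of a step is essentially that of averaging over all workers.

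A given random network may allow much more. Gradients change little over a few steps, so a few workers that happen to answer quickly can estimate the change. Slower and more complete answers can correct that estimate later. We quantify this trade-off by the *polling time* $A(h,\varepsilon)$. It is the number of rounds that one worker needs to estimate, to accuracy $\varepsilon$, the mean of noisy local vectors of norm at most $h$. The resulting complexity is

$$
T^*(\varepsilon)=\sup_{\varepsilon\le h\le L\Delta/\varepsilon}\ \frac{L\Delta}{\varepsilon h}\,A(h,\varepsilon).\tag{2}
$$

Our contributions are the following.

- We give an algorithm, Nested Polling, that attains (2) up to a logarithmic factor in the accuracy, for every i.i.d. link law and arbitrary bandwidths (Theorem 1).
- We prove a lower bound for all randomized protocols with unlimited message lengths (Theorem 2). It matches (2) for every law with wide links when the designated worker may own a private loss term.
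- Without a private term, we improve (1), replace the spectral gap by an average round-trip time, and exhibit a tight $\sqrt n$ separation between optimization and averaging (Corollaries 1–3).

Section II describes the algorithm, and Section III proves the upper and lower bounds. Section IV evaluates them in concrete settings. Section V discusses earlier work, and Section VI concludes.

## II. Algorithm

### A. Architecture Overview

In round $t$, each of $n\ge2$ workers may evaluate one stochastic gradient. Worker $i$ may then send $b_t(i,j)$ real numbers to worker $j$. The nonnegative integer matrices $b_t$ are i.i.d. with a known law. In SAPS-PSGD, $b_t(i,j)$ is the size of the round's mask if $W_t(i,j)>0$, and zero otherwise. We call the links *wide* if every nonzero $b_t(i,j)$ is at least $3N$.

**Coordinator.** The coordinator draws the matrices $b_t$ and publishes their seed, so all workers know the upcoming links. It never handles models or gradients. The objective is fixed before the seed is drawn.

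**Worker.** One worker $r$, the *root*, keeps the iterate. The others compute gradients and relay messages. Any worker may serve as the root. We also allow the root to own an extra loss term $f_0$. The problem of [1] is the case $f_0=0$.

### B. Polls over Sparsified Links

Split each link into three lanes of capacity $\lfloor b_t(i,j)/3\rfloor$. The *time-expanded network* has an arc $(i,t-1)\to(j,t)$ with this capacity for $i\ne j$, and an arc $(i,t-1)\to(i,t)$ with infinite capacity. An interval of rounds *carries a model* from $i$ to $j$ if it supports a flow of value $N$ from $i$ at its start to $j$ at its end. This always holds when $i=j$.

Consider a window of rounds $1,\dots,a$. Round $t$ is *useful* for worker $i$ if rounds $1,\dots,t-1$ carry a model from $r$ to $i$, and rounds $t,\dots,a$ carry a model from $i$ to $r$. The *slack* $s_i$ is the number of useful rounds for $i$. In particular, $s_r=a$.

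In a *poll*, the root sends out one point $x$, or two points $x,x'$. Each worker with $s_i>0$ averages $s_i$ independent estimates of

$$
v_i=\nabla f_i(x)\qquad\text{or}\qquad v_i=\nabla f_i(x)-\nabla f_i(x').
$$

The root receives the sum of these averages with weights $w_i$, where $w_i=0$ whenever $s_i=0$. Lemma 1 implements a poll of length $a$ in $2a$ rounds.

### C. Weight Selection

Let $\bar w=\mathbf 1/n$. For $h\in(0,\infty]$, define

$$
\mathcal G(h)=\Big\{\Sigma\succeq0:\ \Sigma_{ii}\le h^2\ \text{for all } i,\quad \tfrac1n\operatorname{tr}\Sigma-\bar w^\top\Sigma\bar w\le\zeta^2\Big\}.
$$

These are the Gram matrices of families with $\|v_i\|\le h$ and $\frac1n\sum_i\|v_i-\bar v\|^2\le\zeta^2$. The *risk* of weights $w$ is

$$
Q(w,s,\Sigma)=(w-\bar w)^\top\Sigma(w-\bar w)+\sigma^2\sum_{i:s_i>0}\frac{w_i^2}{s_i}.
$$

With $s$ the slack of a random window of length $a$, put

$$
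\mathcal E(a,h)=\inf_{w(\cdot)}\ \sup_{\Sigma\in\mathcal G(h)}\mathbb E\,Q(w(s),s,\Sigma),\qquad
A(h,\varepsilon)=\min\{a\ge0:\mathcal E(a,h)<\varepsilon^2\},\tag{3}
$$

where $\min\emptyset=\infty$. The vector $s$ takes finitely many values, so this is a finite-dimensional convex program. By Jensen's inequality, letting $w$ depend on all links of the window does not change its value. Since $\mathcal E(0,h)=h^2$, we have $A(h,\varepsilon)\ge1$ for $h\ge\varepsilon$.

An *$(h,\delta)$-poll* has length $A(h,\delta)$ and uses weights whose worst-case expected risk is below $\delta^2$.

**Algorithm 1: Nested Polling at the root**

**Input:** $\varepsilon>0$ and an integer $m\ge0$.

1. Set $K=\lceil L\Delta/\varepsilon^2\rceil$, $\delta=\varepsilon/(m+1)$ and $x_0=0$.
2. For $k=0,\dots,K-1$:
   - If $2^m$ divides $k$, let $g_k$ be an $(\infty,\delta)$-poll of $\nabla f_i(x_k)$.
   - Otherwise, let $2^j$ be the largest power of two dividing $k$. Let $g_k$ be $g_{k-2^j}$ plus a $(2^j\varepsilon,\delta)$-poll of $\nabla f_i(x_k)-\nabla f_i(x_{k-2^j})$.
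   - Set $d_k=g_k+\nabla f_0(x_k)$ and $x_{k+1}=x_k-\frac{\varepsilon}{L}\frac{d_k}{\|d_k\|}$, with $0/0=0$.
3. Let $\bar d=\frac1K\sum_k\|d_k\|$. Return $\hat x=x_k$ for a uniformly random $k$ among those with $\|d_k\|\le2\bar d$.

### D. Communication Complexity Analysis

Table I lists the rounds needed in addition to the statistical term $\sigma^2/(n\varepsilon^4)$. We set $L=\Delta=1$ and suppress logarithms. Here $\chi$ is the inverse spectral gap in the model of the cited work, and $\bar\tau$ is the average round-trip time defined in Section IV-B.

**Table I. Network terms of different algorithms.**

| Algorithm | Network | Network term |
|---|---|---|
| SAPS-PSGD [1] | i.i.d., sparsified | $nc^2\chi^2(1+\zeta^2/\sigma^2)/\varepsilon^2$ |
| Decentralized SGD [2] | random, uncompressed | $(\zeta\chi+\sigma\sqrt\chi)/\varepsilon^3+\chi/\varepsilon^2$ |
| MC-DSGT [3] | time-varying, uncompressed | $\chi/\varepsilon^2$ |
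| MoTEF [4] | static, compressed | $\sigma c\chi^{5/2}/\varepsilon^3+c\chi^3/\varepsilon^2$ |
| Corollary 1 | i.i.d., sparsified | $c\chi/\varepsilon^2$ |
| Corollary 2, small $\varepsilon$ | i.i.d., any bandwidths | $\bar\tau/\varepsilon^2$ |
| Corollary 3, small $\varepsilon$, $\sigma=0$ | random star, wide links, $\chi=\Theta(n)$ | $\sqrt n/\varepsilon^2$ |

## III. Convergence Analysis

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_r$ is the $r$-th unit vector.
- A bar over a family indexed by workers denotes its mean.
- $V(\Sigma,s)=\min_wQ(w,s,\Sigma)$, where $w$ is supported on $\{i:s_i>0\}$.

If $v\sim\mathcal N(0,\Sigma)$, then $V(\Sigma,s)$ is the posterior variance of $\bar v$ after observing each $v_i$ exactly $s_i$ times with independent $\mathcal N(0,\sigma^2)$ noise. This is because Gaussian conditional means are linear. In particular, $V$ is nonincreasing in $s$.

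The objective is $f=f_0+\frac1n\sum_{i=1}^nf_i$.

### A. Assumptions

1. Each of $f_0,f_1,\dots,f_n$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.
2. For $i\ge1$, stochastic gradients of $f_i$ are unbiased with variance at most $\sigma^2$. Samples are independent of each other and of the links. The root's oracle also returns $\nabla f_0$ at the queried point.
3. For every $x$, $\ \frac1n\sum_{i=1}^n\big\|\nabla f_i(x)-\frac1n\sum_{j=1}^n\nabla f_j(x)\big\|^2\le\zeta^2$.

Call this class $\mathcal P^+$. Its subclass $\mathcal P$ with $f_0=0$ is the class studied in [1].

### B. Useful Facts

**Lemma 1.** A poll of length $a$ can be executed in $2a$ rounds.

*Proof.* Group the rounds in pairs and ignore the links in the first round of each pair. The remaining links have the law of a window of length $a$, and each worker can evaluate two gradients per pair.

We use the linear multicast theorem [7], [8]. In an acyclic network with integer capacities, if a source has flow at least $N$ to each of several sinks, then one linear code delivers $N$ source symbols to all of them. It holds over $\mathbb R$. Indeed, routing along an integral flow shows that each sink has a decoding determinant that is a nonzero polynomial in the coding coefficients. Generic coefficients make all these determinants nonzero.

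The useful rounds of a worker form an interval. Two lanes therefore deliver $x$ and $x'$ to each worker before its first useful round.

For the third lane, reverse all arcs. Take the root at the end of the window as the source, and take each worker just before the transmission of its last useful round as a sink. The multicast theorem gives a linear circuit for $y\mapsto(y,\dots,y)$. Its transpose runs forward in time, uses the same capacities, and computes $(y_i)\mapsto\sum_i y_i$. Each worker inputs its weighted average. ∎

**Lemma 2.** If $h\ge\delta$ and $h^2\ge n\zeta^2+\sigma^2$, then $A(\infty,2\delta)\le A(h,\delta)$.

*Proof.* Let $w$ be the weights of an $(h,\delta)$-poll, with worst-case expected risk $\delta_0^2<\delta^2$. Put $\lambda=1-\sum_iw_i$ and $w'=w+\lambda\mathbf e_r$. Testing $w$ against $\Sigma=h^2\mathbf 1\mathbf 1^\top$ gives $h^2\mathbb E\lambda^2\le\delta_0^2$.

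The entries of $w'-\bar w$ sum to zero, so centering a family does not change the risk of $w'$. A centered family satisfies $\|v_i\|^2\le n\zeta^2$, so its Gram matrix $\Sigma$ lies in $\mathcal G(h)$. The triangle inequality gives

$$
\sqrt{Q(w',s,\Sigma)}\le\sqrt{Q(w,s,\Sigma)}+|\lambda|\sqrt{\Sigma_{rr}+\sigma^2/s_r}\le\sqrt{Q(w,s,\Sigma)}+|\lambda|h.
$$

Hence $\mathbb EQ(w',s,\Sigma)\le4\delta_0^2$. ∎

### C. Convergence Analysis

We first bound the estimation error $e_k=d_k-\nabla f(x_k)$.

**Lemma 3.** For every $k$, $\ \mathbb E\|e_k\|^2\le4\varepsilon^2$.

*Proof.* Polls have deterministic lengths and use disjoint rounds. The links of a poll are therefore independent of the vectors $v_i$ that it estimates. Condition on these vectors.

In a poll of gradients, their Gram matrix lies in $\mathcal G(\infty)$. The mean squared error is thus at most $\delta^2$.

In a poll of differences, $\|x_k-x_{k-2^j}\|\le2^j\varepsilon/L$, so $\|v_i\|\le2^j\varepsilon$. Also $\frac1n\sum_i\|v_i-\bar v\|^2\le4\zeta^2$, and each sampled difference has variance at most $2\sigma^2$. One quarter of the Gram matrix lies in $\mathcal G(2^j\varepsilon)$, so the mean squared error is at most $4\delta^2$.

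The index $k-2^j$ is divisible by $2^{j+1}$. Unrolling the recursion therefore writes $g_k$ as a sum of at most $m+1$ polls, whose targets telescope to $\frac1n\sum_i\nabla f_i(x_k)$. Minkowski's inequality gives $(\mathbb E\|e_k\|^2)^{1/2}\le2(m+1)\delta=2\varepsilon$. ∎

**Theorem 1.** Let $\varepsilon^2\le L\Delta$. For every i.i.d. link law and every problem in $\mathcal P^+$, Algorithm 1 returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le(12\varepsilon)^2$ after

$$
T\le2\Big\lceil\frac K{2^m}\Big\rceil A(\infty,\delta)+2\sum_{j=0}^{m-1}\frac K{2^j}A(2^j\varepsilon,\delta)\tag{4}
$$

rounds, provided the right side is finite. For $m=\lceil\log_2K\rceil$, this gives $T\le2A(\infty,\delta)+2T^*(\delta/2)$. If also $\varepsilon\sqrt{n\zeta^2+\sigma^2}\le L\Delta$, then

$$
T\le4\,T^*\!\Big(\frac{\varepsilon}{2m+2}\Big).\tag{5}
$$

*Proof.* Put $\eta=\varepsilon/L$. Since $f$ is $2L$-smooth,

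$$
f(x_{k+1})\le f(x_k)-\eta\|d_k\|+\eta\|e_k\|+L\eta^2.
$$

Summing over $k$ gives $\bar d\le2\varepsilon+\frac1K\sum_k\|e_k\|$. By Lemma 3, $\mathbb E\bar d^2\le16\varepsilon^2$. At least half of the indices satisfy $\|d_k\|\le2\bar d$, so

$$
\mathbb E\|\nabla f(\hat x)\|^2\le8\,\mathbb E\bar d^2+\frac4K\sum_k\mathbb E\|e_k\|^2\le144\varepsilon^2.
$$

There are $\lceil K/2^m\rceil$ polls of gradients and at most $K/2^j$ polls of differences at scale $j$. Lemma 1 gives (4).

Now take $m=\lceil\log_2K\rceil$, so that there is one poll of gradients. Recall that $K\le2L\Delta/\varepsilon^2$. For $j<m$, the value $h=2^j\varepsilon$ lies in the range defining $T^*(\delta/2)$, and

$$
\frac K{2^j}A(h,\delta)\le\frac{2L\Delta}{\varepsilon h}A(h,\delta/2)\le\frac{T^*(\delta/2)}{m+1}.
$$

This proves the second claim. Under the last condition, Lemma 2 gives $A(\infty,\delta)\le A(2L\Delta/\delta,\delta/2)\le T^*(\delta/2)$, which proves (5). ∎

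### D. Lower Bound Analysis

In this subsection, a protocol may send arbitrary messages over any link with $b_t(i,j)>0$. It may use arbitrary local computation, shared randomness and the entire link sequence. Its output may depend on all final states.

For a nonempty set $B$ of workers, call round $t$ of a window *$B$-useful* for $i$ if two time-respecting paths exist. The first goes from $B$ to $i$ in rounds $1,\dots,t-1$, and the second from $i$ to $B$ in rounds $t,\dots,a$. Define the slack and $A_B$ from these rounds as in (3). For wide links, $A_{\{r\}}=A$.

We first turn a long polling time into a prior whose mean is hard to learn.

**Lemma 4.** Let $\varepsilon\le h<\infty$ and $J=1+\lceil2\log_2(h/\varepsilon)\rceil$. Suppose that the integer $a\ge0$ satisfies $Ja<A_B(h,\varepsilon)$. Put $\mu^2=\varepsilon^2/2$. Then some $\Sigma\in\mathcal G(h)$ has $\bar w^\top\Sigma\bar w=\mu^2$ and

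$$
\Pr\{V(\Sigma,s)\ge\mu^2/8\}\ge1/8,
$$

where $s$ is the slack of a window of length $a$.

*Proof.* The set $\mathcal G(h)$ is compact and convex. The expected risk is continuous, convex in $w(\cdot)$ and affine in $\Sigma$. By the minimax theorem, some $\Sigma_0\in\mathcal G(h)$ has expected posterior variance at least $\varepsilon^2$ after a window of length $Ja$.

Split this window into $J$ blocks of length $a$, with i.i.d. slacks $s^1,\dots,s^J$. A round that is useful in its block is useful in the whole window. Hence $V_j=V(\Sigma_0,s^1+\dots+s^j)$ satisfies $V_0\le h^2$ and $\mathbb EV_J\ge\varepsilon^2$.

Since $2^{-J}h^2<\varepsilon^2$, some $j<J$ has $\mathbb EV_{j+1}\ge\frac12\mathbb EV_j$. For this $j$,

$$
\mathbb E[V_{j+1}-V_j/4]\ge\tfrac12\mathbb EV_{j+1}\ge\mu^2.
$$

Fix values of $s^1,\dots,s^j$ for which the conditional expectation of $V_{j+1}-V_j/4$ is at least $\mu^2$. Let $\Sigma_1$ be the corresponding posterior covariance. Since $0\preceq\Sigma_1\preceq\Sigma_0$, it lies in $\mathcal G(h)$. Moreover,

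$$
\bar w^\top\Sigma_1\bar w\ \ge\ \mathbb EV(\Sigma_1,s)\ \ge\ \tfrac14\bar w^\top\Sigma_1\bar w+\mu^2.
$$

Choose $\lambda\le1$ so that $\Sigma=\lambda\Sigma_1$ has $\bar w^\top\Sigma\bar w=\mu^2$. The definition of $Q$ gives $V(\lambda\Sigma_1,s)\ge\lambda V(\Sigma_1,s)$. Thus $\mathbb EV(\Sigma,s)\ge\mu^2/4$. Since $V(\Sigma,s)\le\mu^2$, the claim follows. ∎

Next we construct a function that forces $M$ successive mean estimations. Its variables are $y_0,\dots,y_M,z\in\mathbb R^D$. Its parameters are unit vectors $u_0,\dots,u_M$ and vectors $\theta_{k,i}\in\mathbb R^D$, with $\theta_{0,i}=0$. A worker must know $u_{k-1}$ to read its share $\theta_{k,i}$, and an estimate of $\bar\theta_k$ is needed to find $u_k$.

Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Let $\varphi(z)=\phi(\|z\|)z/\|z\|$, where $\phi$ is smooth and concave, equals the identity on $[0,3]$, and is constant on $[4,\infty)$. Then $\varphi$ is bounded and $1$-Lipschitz, with bounded second derivative. Put

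$$
\beta_k=\|y_k-u_k\|^2,\qquad \alpha_k=\psi(\beta_k),\qquad
\omega_k=\psi\Big(\sum_{j<k}(1-\alpha_j)^2+\sum_{j\ge k}\alpha_j^2\Big).
$$

For a large absolute constant $C_0$, define

$$
\begin{aligned}
H&=\tfrac12\|z\|^2+\sum_{k=0}^M\Big[(\|y_k\|-1)_+^2-C_0(\tfrac12-\beta_k)_+^3\Big]-\sum_{k=0}^{M-1}\alpha_{k+1}e^{-\beta_k},\\
P_i&=-\sum_{k=0}^M\omega_k\langle\theta_{k,i},\varphi(z)\rangle,\\
G&=-\sum_{k=0}^M\omega_k\,\psi\big(8\|z-\bar\theta_k\|^2\big)\,e^{-\beta_k},
\end{aligned}
$$

and let $\Phi=H+G+\frac1n\sum_iP_i$.

**Lemma 5.** Suppose that $M\ge1$ and $\|\bar\theta_k\|\le2$ for all $k$. The following hold with absolute implied constants.

1. $H$ and $G$ are $O(1)$-smooth, $\|\nabla G\|=O(1)$, and $P_i$ is $O(\max_k\|\theta_{k,i}\|)$-smooth.
2. At each point, $\nabla P_i$ is the image of a single $\theta_{k,i}$ under a linear map of norm $O(1)$. Neither $k$ nor the map depends on $i$ or on $\theta$.
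3. $\Phi(0)-\inf\Phi=O(M)$.
4. If $\beta_M\ge1/2$, then $\|\nabla\Phi\|\ge e^{-10}$.

*Proof.* Each term of $H$ is $O(1)$-smooth and involves at most two blocks, and each block occurs in $O(1)$ terms. So $H$ is $O(1)$-smooth.

The $\alpha_j$ depend on disjoint blocks and have bounded gradients and Hessians. By the chain rule, each $\omega_k$ has a bounded gradient and Hessian. Here the contribution of the second derivatives of the $\alpha_j$ is block diagonal.

The function $\omega_k$ and its derivatives vanish unless $\alpha$ lies within distance less than $1/2$ of the vector consisting of $k$ ones followed by zeros. These open balls are disjoint, so at most one $k$ contributes at any point. The remaining factors in $G$, and the map $\varphi$, are bounded together with their first two derivatives. This proves claims 1 and 2. Claim 3 follows from $\Phi(0)\le0$ and $\Phi\ge-O(M)$.

For claim 4, regard the $\beta_j$ as separate variables, and write $\Phi_j$ for the partial derivative in $\beta_j$. Then

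$$
\nabla_{y_j}\Phi=2\Phi_j\,(y_j-u_j)+2(\|y_j\|-1)_+\frac{y_j}{\|y_j\|}.
$$

It suffices to find $j$ with

$$
\beta_j\ge1/8\qquad\text{and}\qquad\Phi_j\ge e^{-\beta_j}.\tag{6}
$$

Indeed, the two summands then have a nonnegative inner product. If $\|y_j\|\ge2$, the second has norm at least $2$. Otherwise $\beta_j\le9$, and the first has norm at least $2e^{-9}/\sqrt8>e^{-10}$.

If some $\beta_j$ lies in $[1/8,1/4]$, then $\Phi_j\ge3C_0/16-O(1)$, where the $O(1)$ term does not depend on $C_0$. So (6) holds for large $C_0$.

Otherwise, all $\alpha_j$ and $\omega_j$ are locally constant with values in $\{0,1\}$, and every contribution to $\Phi_j$ is nonnegative. If $\alpha_j=0$ and $\alpha_{j+1}=1$ for some $j$, the last sum in $H$ gives (6).

In the remaining case, since $\alpha_M=0$, there is $k\le M$ with $\omega_k=1$ and $\alpha_k=0$. There are three possibilities.

- If $\|z\|>3$, then $G$ vanishes locally, and $\|\nabla_z\Phi\|\ge\|z\|-\|\bar\theta_k\|\ge1$.
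- If $\|z\|\le3$ and $\|z-\bar\theta_k\|\ge1/8$, then $\nabla_z\Phi=(1+\lambda)(z-\bar\theta_k)$ for some $\lambda\ge0$. Its norm is at least $1/8$.
- If $\|z-\bar\theta_k\|<1/8$, then $G=-e^{-\beta_k}$ locally, and (6) holds with $j=k$. ∎

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Fix an i.i.d. law of the link patterns and $0<\varepsilon\le h\le L\Delta/\varepsilon$, and let $J$ be as in Lemma 4. Consider either

- (a) the class $\mathcal P^+$, with $B=\{r\}$; or
- (b) the class $\mathcal P$, with $\zeta\ge\varepsilon$ and any set $B$ of at least $n/2$ workers.

Suppose that the integer $T\ge1$ satisfies

$$
T\le\frac{L\Delta}{16J\varepsilon h}\,A_B(h,\varepsilon).
$$

Then, for all sufficiently large $N$, every $T$-round protocol has an instance in the class with $\mathbb E\|\nabla f(\hat x)\|^2\ge c_0\varepsilon^2$.

*Proof.* Put $M=\lceil L\Delta/(\varepsilon h)\rceil$ and $a=\lceil16T/M\rceil-1$. Then $Ja<A_B(h,\varepsilon)$. Take $\Sigma$ and $\mu$ from Lemma 4. Let $D=\lfloor N/(M+2)\rfloor$, and leave any remaining coordinates unused.

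*Step 1: a random instance.* Draw the $u_k$ independently and uniformly from the unit sphere. Independently for each $k\ge1$ and each of the $D$ coordinates, draw that coordinate of $(\theta_{k,1},\dots,\theta_{k,n})$ from $\mathcal N(0,\Sigma/(\mu^2D))$. Call the instance *regular* if, for all $k$ and $i$,

$$
\|\bar\theta_k\|\le2,\qquad\|\theta_{k,i}\|\le\frac{2h}{\mu},\qquad\frac1n\sum_{j}\|\theta_{k,j}-\bar\theta_k\|^2\le\frac{2\zeta^2}{\mu^2}.
$$

By the law of large numbers, this has probability tending to one as $D\to\infty$.

For a small absolute constant $\gamma>0$, set

$$
f_i(x)=\frac{\gamma\varepsilon h}{L}(H+P_i)\Big(\frac{Lx}h\Big),\qquad f_0(x)=\frac{\gamma\varepsilon h}{L}\,G\Big(\frac{Lx}h\Big).
$$

A stochastic gradient is computed after replacing each $\theta_{k,i}$ in $P_i$ by $\theta_{k,i}+\xi_k$, with fresh independent $\xi_k\sim\mathcal N(0,\sigma^2I/(\mu^2D))$. It is unbiased.

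By Lemma 5, a regular instance has smoothness $O(\gamma L)$, gap $O(\gamma\Delta)$, variance $O(\gamma^2\sigma^2)$ and heterogeneity $O(\gamma^2\zeta^2)$. It therefore lies in $\mathcal P^+$ for small $\gamma$.

In case (b), remove the private term and add $(n/|B|)f_0$ to each $f_i$ with $i\in B$. This leaves $f$ unchanged. The smoothness remains $O(\gamma L)$ and the heterogeneity is $O(\gamma^2(\zeta^2+\varepsilon^2))$, so the instance lies in $\mathcal P$. In both cases, only workers in $B$ have access to $G$.

*Step 2: dividing time.* Split the rounds into consecutive intervals $I_1,I_2,\dots$. Each ends at the first round at which its own slack $s$ satisfies $V(\Sigma,s)<\mu^2/8$.

By Lemma 4, each interval has more than $a$ rounds with conditional probability at least $1/8$. Call such an interval long. If an interval is infinite, count all later ones as long. The number of long intervals among the first $M$ is at most $M$ and has mean at least $M/8$. It is thus at least $M/16$ with probability at least $1/16$.

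On this event, $I_1,\dots,I_M$ contain all $T$ rounds. Fix such a link sequence. It is independent of the instance.

*Step 3: an auxiliary run.* The *level* of a query is the largest $k$ such that a time-respecting path leads to it from $B$ at the start of $I_k$. The level is zero if there is no such $k$. Levels do not decrease along time-respecting paths, and queries by $B$ during $I_k$ have level $k$.

In the auxiliary run, answer a query of level $k$ using modified functions. Replace $\alpha_j$ and $(\frac12-\beta_j)_+$ by zero for all $j\ge k$, and delete the terms of $G$ with index at least $k$. Then $\omega_j=0$ for $j>k$. The answer involves neither $u_j$ for $j\ge k$ nor $\theta_{j,\cdot}$ for $j>k$. It depends on $\theta_{k,\cdot}$ only through one observation $\theta_{k,i}+\xi_k$, where $i$ is the querying worker.

Working in the rescaled coordinates, declare failure if, for some $k$, either of the following occurs:

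- (F1) a query of level at most $k$ has $\beta_k<1/2$, or the output has $\beta_M<1/2$;
- (F2) a query by $B$ during $I_k$ has $\|z-\bar\theta_k\|^2<1/32$.

If there is no failure, every modified answer equals the true one. By induction on the rounds, the two runs then coincide.

*Step 4: failure is unlikely.* A query of level at most $k$ is independent of $u_k$, since all queries in its causal past have level at most $k$. Likewise, the output is independent of $u_M$. For fixed $y$, the inequality $\|y-u_k\|^2<1/2$ forces $\langle y,u_k\rangle>\|y\|/\sqrt2$. This spherical cap has measure at most $e^{-D/4}$.

For (F2), condition on the protocol's coins, on all $u_j$, and on the shares and noise with indices other than $k$. Let $s$ be the slack of $I_k$ with its last round removed. If $I_k$ extends beyond round $T$, truncate it at $T$ first. By construction, $V(\Sigma,s)\ge\mu^2/8$.

A query of level $k$ can influence a query by $B$ during $I_k$ only if it occurs in a round counted by $s$. Hence the latter queries are functions of $s_i$ prescribed noisy observations of each $\theta_{k,i}$. Given these observations, $\bar\theta_k$ is Gaussian with covariance

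$$
\frac{V(\Sigma,s)}{\mu^2D}\,I\succeq\frac1{8D}I.
$$

Its density is at most $(8D/2\pi)^{D/2}$. A ball of squared radius $1/32$ has volume at most $(2\pi e/(32D))^{D/2}$. Each query therefore causes (F2) with probability at most $(e/4)^{D/2}$.

There are at most $nT$ queries and $M+1$ indices. The failure probability thus tends to zero as $D\to\infty$, uniformly over protocols and link sequences.

*Step 5: conclusion.* For large $D$, with probability at least $1/32$ the instance is regular and the true output has $\beta_M\ge1/2$. Some fixed regular instance therefore yields $\beta_M\ge1/2$ with probability at least $1/32$. By Lemma 5, on this instance

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\gamma^2e^{-20}}{32}\,\varepsilon^2.\qquad∎
$$

**Remark.** Suppose that the links are wide, and put $\Lambda=\log(2L\Delta/\varepsilon^2)$. Let $T_{\rm opt}(\varepsilon)$ be the number of rounds needed to guarantee $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ on $\mathcal P^+$ in every dimension. Theorems 1 and 2(a) give an absolute constant $C$ such that

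$$
\frac{T^*(C\varepsilon)}{C\Lambda}\ \le\ T_{\rm opt}(\varepsilon)\ \le\ C\,T^*\!\Big(\frac{\varepsilon}{C\Lambda}\Big)
$$

whenever $C^2\varepsilon^2\le L\Delta$ and $\varepsilon\sqrt{n\zeta^2+\sigma^2}\le L\Delta$. This holds for every i.i.d. link law.

## IV. Case Study

Throughout this section, $f_0=0$ and $\varepsilon^2\le L\Delta$. The target is $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, obtained by running Algorithm 1 with accuracy $\varepsilon/12$. We call $\varepsilon$ *small* if $\varepsilon\sqrt{n\zeta^2+\sigma^2}\le L\Delta$.

### A. The SAPS-PSGD Setting

**Corollary 1.** Let the $W_t$ be i.i.d. and doubly stochastic, and let $\mathbb E[W_t^\top W_t]$ have second largest eigenvalue $\rho<1$. Let the masks be Bernoulli$(1/c)$ and independent of the $W_t$, with $N\ge3c$. Then Algorithm 1 with $m=0$ reaches the target in

$$
O\!\left(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta}{\varepsilon^2}\cdot\frac{c+\log(n+n\zeta/\varepsilon)}{1-\rho}\right)
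$$

rounds.

*Proof.* Call a round good if its mask has at least $\lfloor N/c\rfloor$ entries. This has probability at least $1/2$, because a binomial median is at least the floor of the mean. In a good round, each active lane has capacity at least $N/(6c)$.

Keep each good round independently with probability $1/2$. Put $\tilde W_l=W_l$ in kept rounds and $\tilde W_l=I$ otherwise. For $y\perp\mathbf 1$, we have $\mathbb E\|\tilde W_ly\|^2\le(1-\frac{1-\rho}4)\|y\|^2$. Hence

$$
\mathbb E\big\|\tilde W_1\cdots\tilde W_t-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_F^2\le ne^{-(1-\rho)t/4}.
$$

If the kept rounds contain no path from $i$ to $j$, the $(i,j)$ entry of the product is zero. By Markov's inequality, this has probability at most $n^3e^{-(1-\rho)t/4}$.

If the original $t$ rounds do not carry a model from $i$ to $j$, some cut has fewer than $6c$ arcs in good rounds. All these rounds are discarded with probability at least $2^{-6c}$. Therefore

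$$
\Pr\{t\text{ rounds do not carry a model from }i\text{ to }j\}\le2^{6c}n^3e^{-(1-\rho)t/4}.
$$

Use a window of length $2t+\ell$, where $\ell=\lfloor2\sigma^2/(n\varepsilon^2)\rfloor+1$. If its first $t$ rounds carry a model from $r$ to every worker, and its last $t$ rounds carry one back from every worker, then all $s_i\ge\ell$. In that case choose $w=\bar w$, whose risk is below $\varepsilon^2/2$. Otherwise choose $w=\mathbf e_r$, whose risk is at most $n\zeta^2+\sigma^2/\ell\le n(\zeta^2+\varepsilon^2)$.

For $t=O\big((c+\log(n+n\zeta/\varepsilon))/(1-\rho)\big)$, the second case has probability at most $\varepsilon^2/(2n(\zeta^2+\varepsilon^2))$. Hence $A(\infty,\varepsilon)\le2t+\ell$, and (4) applies. ∎

### B. Slow Workers

Let $\tau_i$ be the least window length for which $\Pr\{s_i\ge1\}\ge1/2$. This is the median round-trip time between the root and worker $i$. Put $\bar\tau=\frac1n\sum_i\tau_i$.

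**Corollary 2.** For every i.i.d. link law and small $\varepsilon$, the target is reached in

$$
\tilde O\!\left(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\frac{L\Delta\,\bar\tau}{\varepsilon^2}\right)
$$

rounds. The hidden factor is polylogarithmic in $n$ and $L\Delta/\varepsilon^2$.

*Proof.* Fix $h\ge\varepsilon$, and let $S=\{i:\tau_i\le2\bar\tau h/\varepsilon\}$. At most an $\varepsilon/(2h)$ fraction of the workers lie outside $S$. Use a window of length $2t+\ell$, with $\ell$ as above and

$$
t=\lceil2\bar\tau h/\varepsilon\rceil\,\lceil\log_2(8nh^2/\varepsilon^2)\rceil.
$$

Except with probability $\varepsilon^2/(4h^2)$, every worker of $S$ completes a round trip in each of the two outer segments. Then $s_i\ge\ell$ on $S$, and we put weight $1/n$ on each worker of $S$. Otherwise we choose $w=0$, whose risk is at most $h^2$.

The expected risk is at most $\varepsilon^2/4+\sigma^2/(n\ell)+\varepsilon^2/4<\varepsilon^2$. Thus $A(h,\varepsilon)\le2t+\ell$. Substitute this in (2) and apply (5). ∎

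Any exact average must wait for the slowest worker, and $\max_i\tau_i$ can be nearly $n\bar\tau$.

### C. A Law on Which Sampling Beats Averaging

Let $n\ge3$. In the *random star*, each round matches the root with one uniformly random other worker. This is a single-peer gossip law with $1-\rho=1/(2(n-1))$. An exact average takes at least $n-1$ rounds, and every non-root worker has $\tau_i=\Omega(n)$.

**Corollary 3.** Consider the random star with $\sigma=0$ and small $\varepsilon$. If each active lane has capacity at least $N/\kappa$ for a fixed integer $\kappa\ge1$, the target is reached in

$$
\tilde O\big(n^{1-1/(2\kappa)}\,L\Delta/\varepsilon^2\big)
$$

rounds. For wide links, fixed $\zeta>0$ and all sufficiently small $\varepsilon$, the optimal complexity on $\mathcal P$ is $\tilde\Theta(\sqrt n\,L\Delta/\varepsilon^2)$.

*Proof.* Let $R$ be the set of non-root workers chosen at least $2\kappa$ times in a window of length $a$. They all have positive slack. For $2\kappa\le a\le n-1$, the binomial formula gives $\mathbb E|R|=\Omega(n(a/n)^{2\kappa})$.

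Given its size, $R$ is a uniformly random subset of the non-root workers. Membership events are pairwise negatively correlated, so Chebyshev's inequality gives $\Pr\{|R|<\mathbb E|R|/2\}\le4/\mathbb E|R|$. On this event choose $w=0$. Otherwise choose $w_r=1/n$ and $w_i=(n-1)/(n|R|)$ on $R$. The expected risk is at most $6h^2/\mathbb E|R|$.

A length $a=O(n^{1-1/(2\kappa)}(h/\varepsilon)^{1/\kappa})$ therefore suffices, provided it is at most $n-1$. If it is larger, then $h/\varepsilon=\Omega(\sqrt n)$. In that case $a=O(n\log(nh/\varepsilon))$ puts every non-root worker in $R$, except with probability below $\varepsilon^2/h^2$. We then use $w=\bar w$ on success and $w=0$ on failure.

In both cases $\varepsilon A(h,\varepsilon)/h=O(n^{1-1/(2\kappa)}\log n)$, and (5) gives the upper bound. Wide links have $\kappa=1$.

For the lower bound, take a set $B\ni r$ of size $\lceil n/2\rceil$ and $h=\sqrt{6n}\,\varepsilon$. For sufficiently small $\varepsilon$, we have $h\le\min\{\zeta,L\Delta/\varepsilon\}$. Let $\Sigma\in\mathcal G(h)$ be diagonal, with entries $h^2$ outside $B$ and zero on $B$.

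A worker outside $B$ has positive slack only if it is chosen twice. For $a\le n-1$, this has probability at most $\binom a2/(n-1)^2\le1/2$. Consequently

$$
\mathbb EV(\Sigma,s)\ge\frac{h^2\lfloor n/2\rfloor}{2n^2}\ge\varepsilon^2,
$$

so $A_B(h,\varepsilon)\ge n$. After rescaling $\varepsilon$ by a constant, Theorem 2(b) gives $\Omega\big(\sqrt n\,L\Delta/(\varepsilon^2\log n)\big)$. ∎

## V. Related Work

**Decentralized Training.** Koloskova et al. [2] analyze decentralized SGD under random mixing. Huang and Yuan [3] give a nearly optimal method for time-varying networks with a prescribed spectral gap. Their lower bound selects a worst network and applies to zero-respecting algorithms, so it does not conflict with faster rates on a given law. Splitting a hard function between separated workers goes back at least to Scaman et al. [9].

**Gradient/Model Compression.** MoTEF [4] treats contractive compression on static graphs, and FSPDA [5] treats sparsified communication on random graphs. Tyurin [6] obtains nearly optimal time complexities on each static bandwidth-limited graph, for zero-respecting methods with data-independent sparsifiers. That work is the closest precedent known to us for a bound tailored to an individual network.

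**Borrowed Techniques.** The estimator in Algorithm 1 adapts the nested variance reduction of Zhou, Xu and Gu [10], with normalized steps as in SPIDER [11]. The $\sqrt n$ gain is familiar from such finite-sum methods, which can query any component immediately. Program (3) extends the worst-case estimation problem of Chen, Valiant and Valiant [12] by noise and heterogeneity terms. Lemma 1 is classical network coding [7], [8], combined with the known duality between multicast and summation [13]. The thinning argument in Corollary 1 is inspired by Haeupler [14]. Chains of hidden random directions come from Carmon et al. [15] and Arjevani et al. [16]. Our contribution is the link between (3) and optimization: its primal solution supplies the algorithm's weights, and its dual solution supplies a hard instance.

## VI. Conclusion

We bounded the round complexity of decentralized non-convex learning by a polling time defined for every i.i.d. link law. The bound improves the SAPS-PSGD guarantee under its own hypotheses, and it can be polynomially below the cost of one average per step.

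The results have limits. The guarantee is for a new algorithm, which uses the public seed to plan each poll and computes with exact real numbers. Program (3) may be exponentially large, although the corollaries use explicit weights. Optimality for every law is proved for wide links and the class $\mathcal P^+$. For $\mathcal P$, Theorem 2(b) gives a general lower bound, which we have shown to be tight on the random star. We have not determined the optimal rate on $\mathcal P$ for every law, nor the optimal dependence on the compression ratio.
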